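\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcK}{\mathcal{K}}

\title{The Risk of Sobolev Regularised Pre Density Estimators\\ at Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba, Perets and Mannor proved that their Sobolev regularised likelihood estimator, SOSREP, is consistent when the root of the density is smooth and compactly supported and the regularisation parameter is $1/N$. We determine the risk of this estimator up to constant factors, from above and from below, for every density on $\RR^d$, every sample size and every value of the parameter. The variance is an explicit integral. The bias is the error of a smoothing problem in which the sample points act as obstacles, and we show that no quantity independent of $N$ can take its place. We also give a necessary and sufficient condition for consistency, which is the same for all densities. Finally, under the hypotheses of the original theorem we find the exact limit of the rescaled loss, and for smoother densities we find the asymptotically optimal parameter and its risk, constants included.
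\end{abstract}

\section{Introduction}
\label{sec:intro}
A classical way to obtain a non-negative density estimate is to model the square root of the density and to penalise its roughness \cite{good1971}. Kozdoba, Perets and Mannor \cite{kpm} turned this idea into a practical multivariate method, the SObolev Space REgularised Pre density estimator (SOSREP). Given i.i.d.\ samples $x_1,\ldots,x_N$ from a density $v^2$ on $\RR^d$, with $v\ge0$, the estimator of $v$ is
\begin{equation}
\label{eq:estimator}
u=\operatorname*{argmin}_{g\in H^m,\ g(x_1),\ldots,g(x_N)>0}\ -\frac1N\sum_{j=1}^N\log g^2(x_j)+\norm{g}^2+a|g|_m^2 .
\end{equation}
Here $\norm{\cdot}$ is the $L_2$ norm, $|\cdot|_m$ is the Sobolev seminorm of integer order $m>d/2$, and $a>0$. The main theorem of \cite{kpm} states that if $v\in H^m$ has compact support and $a=1/N$, then $\norm{u-v}\to0$ in probability. The speed of convergence was left open there.

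For a linear smoother, the bias--variance decomposition describes the risk at each individual density. The estimator \eqref{eq:estimator} is not linear, and the usual linearisation breaks down near the zeros of $v$ and in its tails. In this paper we show that it nevertheless admits such a decomposition. With $\gamma=d/(2m)$, we prove that
\[
\EE\norm{u-v}^2\ \asymp\ \EE\norm{f-v}^2+\int_{\RR^d}\min\Big(v^2(x),\frac1{Na^\gamma}\Big)dx ,
\]
where $f$ minimises $\norm{g-v}^2+a|g|_m^2$ subject to $g(x_j)\ge0$ for all $j$. Nothing is assumed about the density, $N$ or $a$, and the constants depend only on $m$ and $d$.

Next, we show that $a\to0$ and $Na^\gamma\to\infty$ are necessary for consistency at any one density, and sufficient for almost sure consistency at all densities.

Finally, we compute leading constants. Under exactly the hypotheses of \cite{kpm},
\begin{equation}
\label{eq:source_limit}
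N^{1-\gamma}\norm{u-v}^2\longrightarrow C_*\,\lambda(\{v>0\})\qquad\text{in mean},
\end{equation}
where $\lambda$ is Lebesgue measure and $C_*$ is explicit. For odd $d$ and the smallest admissible $m$, the choice $a=1/N$ therefore gives a squared error of order $N^{-1/(d+1)}$, however smooth $v$ is. If moreover $v\in H^{2m}$, the best choice gives $N^{-4m/(4m+d)}$, and we identify that choice.

Section \ref{sec:literature} discusses earlier work and Section \ref{sec:framework} sets up the notation. The results are stated in Section \ref{sec:results}, and Section \ref{sec:conclusion} concludes. All proofs are in the Supplementary Material.

\section{Literature and Related Work}
\label{sec:literature}
Penalties on the root of a density originate with Good and Gaskins \cite{good1971}. Existence and uniqueness of the estimators were settled in \cite{montricher1975}. In one dimension, Klonias \cite{klonias1982,klonias1984} proved consistency with rates in several norms, under regularity assumptions. For $d=m=1$, Eggermont and LaRiccia \cite{eggermont1999} compared the estimator pointwise with a kernel estimator based on the two-sided exponential kernel, and obtained $L_1$ convergence results and Hellinger bounds; see also \cite{eggermont2001}. That case is special in that the reproducing kernel is positive. Related kernel models for non-negative functions appear in \cite{flaxman2017,marteau2020}.

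The closest work to ours is \cite{kpm}. Following \cite{klonias1984}, its proof bounds the error by the norm of the gradient of the objective at $v$. Our upper bound starts from the same convexity principle. However, we compare $u$ with a random function rather than with $v$, and this is what makes the bound reversible. We know of no earlier lower bound that matches the risk of \eqref{eq:estimator} at every density, even in one dimension.

Our consistency criterion is modelled on Devroye's theorem for kernel estimators in $L_1$ \cite{devroye1983}. Linear approximations to penalised likelihood estimators were developed by Silverman \cite{silverman1982} and by Cox and O'Sullivan \cite{cox1990}, who in the density problem penalise the logarithm of the density. Our exact asymptotics follow that idea, with an additional step to allow zeros of $v$. We also use leave-one-out stability of regularised kernel methods, in the spirit of \cite{bousquet2002stability,zhang2003}.

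\section{The SOSREP Density Estimator}
\label{sec:framework}
\subsection{The Basic Framework}
Functions are real valued, and $\inner{\cdot}{\cdot}$ is the inner product of $L_2(\RR^d)$. Put $A=(-\Delta)^m$. On the Sobolev space $H^m$, whose elements we take to be continuous, set
\[
[g,\phi]=\int|2\pi z|^{2m}\hat g(z)\overline{\hat\phi(z)}\,dz,\qquad |g|_m^2=[g,g],\qquad \inner{g}{\phi}_a=\inner{g}{\phi}+a[g,\phi].
\]
The norm $\norm{\cdot}_a$ is the one used in \cite{kpm}. We write $\norm{\cdot}_*$ for the dual norm. By Fourier inversion, the reproducing kernel is
\[
k^a_x(y)=\int\frac{e^{2\pi i\inner{y-x}{z}}}{1+a|2\pi z|^{2m}}\,dz .
\]
Let $\omega_d$ be the volume of the unit ball, and recall that $\gamma=d/(2m)\in(0,1)$. Polar coordinates and the beta integral give
\begin{equation}
\label{eq:k0}
k_0:=k^a_x(x)=\kappa a^{-\gamma},\qquad \norm{k^a_x}^2=(1-\gamma)k_0,\qquad \kappa=\frac{\omega_d}{(2\pi)^d}\,\frac{\pi\gamma}{\sin\pi\gamma}.
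\end{equation}
In particular $\norm{g}_\infty^2\le k_0\norm{g}_a^2$. The minimiser in \eqref{eq:estimator} exists, is unique, and lies in the span of the $k^a_{x_j}$ (Section \ref{sec:basic}). It is thus the estimator that appears in the consistency theorem of \cite{kpm}. Its risk is
\[
\mcR=\mcR(v,N,a)=\EE\norm{u-v}^2 .
\]

\subsection{Positivity, Bias and Variance}
Let $\mcK=\{g\in H^m: g(x_j)\ge0\text{ for all }j\le N\}$, and consider the obstacle problem
\begin{equation}
\label{eq:obstacle}
f=\operatorname*{argmin}_{g\in\mcK}\ \norm{g-v}^2+a|g|_m^2 .
\end{equation}
This problem smooths the true $v$, and the sample enters it only through the constraints. Define
\[
\eps^2=\frac{k_0}{N}=\frac{\kappa}{Na^\gamma},\qquad \mcB=\EE\norm{f-v}^2,\qquad \mcV=\int\min(v^2,\eps^2)\,dx .
\]
Without constraints, the solution of \eqref{eq:obstacle} would be $k^a_0*v$. Whenever this function is non-negative, as it always is for $d=m=1$, we have simply $\mcB=\norm{k_0^a*v-v}^2$.

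\section{Risk and Consistency}
\label{sec:results}
\subsection{The Risk at Every Density}
\begin{thm}
\label{thm:main}
There is $c>0$, depending only on $m$ and $d$, such that for every density $v^2$ on $\RR^d$, every $N\ge1$ and every $a>0$,
\[
c\,(\mcB+\mcV)\ \le\ \EE\norm{u-v}^2\ \le\ 18\,\mcB+12\,\mcV .
\]
\end{thm}
Thus no upper bound on the risk, under any assumptions on $v$, can improve on $\mcB+\mcV$ by more than a constant factor. The obstacle problem is easy to bound (Lemma \ref{lem:obstacle}), and we obtain for instance the following.

\begin{cor}
\label{cor:smooth}
For every density there is $c_v>0$ such that $\mcR\ge c_v(\min(a,1)^2+\mcV)$ for all $N$ and $a$. If $v\in H^{2m}$, the reverse inequality also holds, with another constant. Moreover, $\liminf_N N^{4m/(4m+d)}\inf_a\mcR$ is positive for every density, and is infinite if $\lambda(\{v>0\})=\infty$.
\end{cor}
For a Gaussian density, $\mcV\asymp\eps^2\log^{d/2}(1/\eps)$ as $\eps\to0$, so that $\inf_a\mcR\asymp(N^{-1}\log^{d/2}N)^{4m/(4m+d)}$. For a Student density with $\nu$ degrees of freedom, $\mcV\asymp\eps^{2\nu/(d+\nu)}$, so that $\inf_a\mcR\asymp N^{-2\nu/(2d+(2+\gamma)\nu)}$.

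One might hope to replace $\mcB$ by a population quantity. This is impossible.

\begin{prop}
\label{prop:example}
Let $d=1$, $m=2$, and let $v$ be proportional to $(1-x^2)_+^3$. Uniformly in $N\geq 1$ and $a=h^4$ with $0<h\le1/4$,
\[
\mcR\asymp h^8+h^5\min(N^{-2/7},h^2)+\min\big(1,(Nh)^{-1}\big).
\]
Hence $\inf_a\mcR\asymp N^{-37/42}$, and there is no function $b$ such that $\mcR\asymp b(a)+\mcV$ uniformly in $N$ and $a$.
\end{prop}

\subsection{Consistency}
\begin{thm}
\label{thm:consistency}
For a deterministic sequence $a=a_N$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\norm{u-v}\to0$ in probability for at least one density;
\item[(ii)] $\norm{u-v}\to0$ almost surely for every density;
\item[(iii)] $a_N\to0$ and $Na_N^\gamma\to\infty$.
\end{enumerate}
If $a_N\le a_N'$ both satisfy (iii), the convergence in (ii) is uniform over $a\in[a_N,a_N']$.
\end{thm}
The last statement covers any data driven choice of $a$ within such a range.

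\subsection{Exact Asymptotics}
Set $B=\{v>0\}$ and $C_*=2^{\gamma-2}(1-\gamma)\kappa$.

\begin{thm}
\label{thm:exact}
Suppose that $\lambda(B)<\infty$, $a\to0$ and $Na^\gamma\to\infty$. Then $\EE\big|\norm{u-v}^2/M_N-1\big|\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $v\in H^m$, $Na^{1+\gamma}\to0$, and $\displaystyle M_N=\frac{C_*\lambda(B)}{Na^\gamma}$;
\item[(ii)] $v\in H^{2m}$, and $\displaystyle M_N=\frac{a^2}{4}\norm{\Delta^mv}^2+\frac{C_*\lambda(B)}{Na^\gamma}$.
\end{enumerate}
For $v$ as in (ii), consequently,
\[
\inf_{a>0}\mcR(v,N,a)\sim\mcR(v,N,a_*)\sim\Big(1+\frac\gamma2\Big)\frac{C_*\lambda(B)}{Na_*^\gamma},\qquad
a_*=\Big(\frac{2\gamma C_*\lambda(B)}{N\norm{\Delta^mv}^2}\Big)^{1/(2+\gamma)} .
\]
\end{thm}
Case (i) with $a=1/N$ is \eqref{eq:source_limit}. The theorem requires neither a positive lower bound for $v$ on $B$ nor any regularity of the boundary of $B$.

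\section{Conclusion}
\label{sec:conclusion}
We have determined the order of the SOSREP risk at every density, the precise range of parameters for which the estimator is consistent, and the leading constant of the loss in the setting of \cite{kpm}. As in the consistency theorem of \cite{kpm}, the results concern the minimiser that is positive at the sample points, the exact kernel, and the loss $\norm{u-v}$. The upper bounds pass to the Hellinger loss of the normalised density, since $\big\||u|/\norm{u}-v\big\|\le2\norm{u-v}$. We do not prove the lower bound for that loss. It would also be interesting to know whether the Fisher divergence rule of \cite{kpm} selects a parameter whose risk is comparable to $\inf_a(\mcB+\mcV)$.

\begin{thebibliography}{99}
\bibitem{bousquet2002bennett} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500, 2002.
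\bibitem{bousquet2002stability} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526, 2002.
\bibitem{cox1990} D. D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. \emph{Ann. Statist.} 18, 1676--1695, 1990.
\bibitem{montricher1975} G. F. de Montricher, R. A. Tapia and J. R. Thompson. Nonparametric maximum likelihood estimation of probability densities by penalty function methods. \emph{Ann. Statist.} 3, 1329--1348, 1975.
\bibitem{devroye1983} L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} 11, 896--904, 1983.
\bibitem{eggermont1999} P. P. B. Eggermont and V. N. LaRiccia. Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. \emph{Ann. Statist.} 27, 1600--1615, 1999.
\bibitem{eggermont2001} P. P. B. Eggermont and V. N. LaRiccia. \emph{Maximum Penalized Likelihood Estimation, Volume I: Density Estimation}. Springer, 2001.
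\bibitem{flaxman2017} S. Flaxman, Y. W. Teh and D. Sejdinovic. Poisson intensity estimation with reproducing kernels. arXiv:1610.08623, 2016.
\bibitem{good1971} I. J. Good and R. A. Gaskins. Nonparametric roughness penalties for probability densities. \emph{Biometrika} 58, 255--277, 1971.
\bibitem{klonias1982} V. K. Klonias. Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. \emph{Ann. Statist.} 10, 811--824, 1982.
\bibitem{klonias1984} V. K. Klonias. On a class of nonparametric density and regression estimators. \emph{Ann. Statist.} 12, 1263--1284, 1984.
\bibitem{kpm} M. Kozdoba, B. Perets and S. Mannor. Sobolev space regularised pre density models. arXiv:2307.13763, 2023.
\bibitem{marteau2020} U. Marteau-Ferey, F. Bach and A. Rudi. Non-parametric models for non-negative functions. arXiv:2007.03926, 2020.
\bibitem{maurer2003} A. Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.} 4, 2003.
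\bibitem{silverman1982} B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.} 10, 795--810, 1982.
\bibitem{zhang2003} T. Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.} 15, 1397--1437, 2003.
\end{thebibliography}

\appendix

\section{Overview Of The Supplementary Material}
\begin{itemize}
\item Properties of the problems \eqref{eq:estimator} and \eqref{eq:obstacle}: Section \ref{sec:basic}.
\item Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:smooth}: Section \ref{sec:risk_proof}.
\item Proof of Proposition \ref{prop:example}: Section \ref{sec:example_proof}.
\item Proof of Theorem \ref{thm:consistency}: Section \ref{sec:consistency_proof}.
\item Proof of Theorem \ref{thm:exact}: Section \ref{sec:exact_proof}.
\end{itemize}
Throughout, $Pg=\int gv^2$, $P_Ng=N^{-1}\sum_jg(x_j)$, and $g_j$ abbreviates $g(x_j)$. Almost surely the $x_j$ are distinct and all $v_j$ are positive. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m,d$. We set
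\[
w=\max(v,\eps),\qquad \norm{g}_N^2=P_N(g^2/w^2),
\]
and note that
\begin{equation}
\label{eq:w}
\eps^2P(w^{-2})=\mcV,\qquad \norm{v-v^2/w}^2\le\int_{\{v<\eps\}}v^2\le\mcV\le1 .
\end{equation}

\section{Basic Minimizer Properties}
\label{sec:basic}
Extended by $+\infty$ off its domain, the objective in \eqref{eq:estimator} is strictly convex, lower semicontinuous and coercive on $H^m$. It therefore has a unique minimiser. The domain is open, so the derivative vanishes there:
\begin{equation}
\label{eq:EL}
\inner{u}{\phi}_a=P_N(\phi/u)=\sum_j\alpha_j\phi_j\quad\text{for all }\phi\in H^m,\qquad \alpha_j=\frac1{Nu_j}>0 .
\end{equation}
Thus $u=\sum_j\alpha_jk^a_{x_j}$ and $\norm{u}_a=1$, as observed in \cite{kpm}.

Let $u^{(j)}$ be the minimiser when the $j$th summand and the $j$th constraint are deleted from \eqref{eq:estimator}, the factor $1/N$ being kept. It is independent of $x_j$. Put
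\[
e_j=|u^{(j)}(x_j)-v_j|,\qquad \mcR'=\EE\norm{u^{(1)}-v}^2 .
\]

\begin{lem}
\label{lem:loo}
We have $\norm{u-u^{(j)}}_a^2\le k_0\alpha_j^2$ and
\begin{equation}
\label{eq:sandwich}
v_j-e_j\le u_j\le v_j+\eps+e_j .
\end{equation}
Moreover, $\EE\norm{u-w}_N^2\le2\mcR'+2\mcV$.
\end{lem}
\begin{proof}
Let $D=u-u^{(j)}$. Subtract from \eqref{eq:EL} its analogue for $u^{(j)}$, with $\phi=D$. The terms with $i\ne j$ are non-positive, because $t\mapsto1/t$ is decreasing on $(0,\infty)$. Hence $\norm{D}_a^2\le\alpha_jD(x_j)\le\alpha_j\sqrt{k_0}\norm{D}_a$. This gives the first claim, and also $0\le D(x_j)\le k_0\alpha_j=\eps^2/u_j$. The left inequality in \eqref{eq:sandwich} follows. The right one is trivial if $u_j\le\eps$, and follows from $D(x_j)\le\eps$ otherwise. Since $v\le w\le v+\eps$, we get $|u_j-w_j|\le e_j+\eps$. Finally, $\EE(e_j^2/w_j^2)=\EE\int(u^{(j)}-v)^2v^2/w^2\le\mcR'$, and we apply \eqref{eq:w}.
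\end{proof}

The objective in \eqref{eq:obstacle} equals $\norm{g}_a^2-2\inner{g}{v}+1$, and $\mcK$ is a closed convex cone. Hence $f$ exists, is unique, and satisfies
\begin{equation}
\label{eq:VI}
\inner{f}{g}_a\ge\inner{v}{g}\quad\text{for all }g\in\mcK,\text{ with equality for }g=f .
\end{equation}
Write $\beta=\norm{f-v}$, and let $J$ be the minimal value in \eqref{eq:obstacle}.

\begin{lem}
\label{lem:obstacle}
\begin{enumerate}
\item[(a)] $\beta^2\le J\le\beta\le1$, and $J\ge c_v\min(a,1)$ for a constant $c_v>0$ independent of the sample and of $a$.
\item[(b)] Suppose that $g\in\mcK$ and $aAg=q+\sum_j\mu_j\delta_{x_j}$, where $q\in L_2$, $\mu_j\ge0$ and $\mu_jg_j=0$. Then $\beta\le\norm{g-v}+\norm{q}$.
\item[(c)] $\EE\norm{f-w}_N^2\le4\mcB+2\mcV$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Clearly $\beta^2\le J$, and \eqref{eq:VI} gives $J=\inner{v-f}{v}\le\beta$. Hence $\beta\le1$. With $t=|2\pi z|^{2m}$, the unconstrained minimum is $\int\frac{at}{1+at}|\hat v|^2dz\ge\min(a,1)\int\frac t{1+t}|\hat v|^2dz$.

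(b) The hypothesis gives $a[g,f-g]\ge\inner{q}{f-g}$, while \eqref{eq:VI} gives $a[f,g-f]\ge\inner{v-f}{g-f}$. Adding, we find that $y=v-f$ satisfies $\inner{y-q}{y-(v-g)}\le0$. Thus $y$ lies in the $L_2$ ball with centre $(q+v-g)/2$ and radius $\norm{q-v+g}/2$, which proves the claim.

(c) Let $f',\beta',J'$ be the corresponding objects when the constraint at $x_1$ is deleted. They are independent of $x_1$. If $f'(x_1)\ge0$, then $f=f'$. If $f(x_1)>0$, then $f$ is a local, hence global, minimiser of the relaxed problem, and again $f=f'$. It follows that $f(x_1)=f'(x_1)_+$.

Given the other points, the probability that $f'(x_1)<0$ is $\int_{\{f'<0\}}v^2\le\beta'^2$. Therefore $\mcB\ge\EE\beta'^2(1-\beta'^2)$. Also $\beta\ge J\ge J'\ge\beta'^2$, so $\mcB\ge\EE\beta'^4$. Adding these bounds gives $\EE\beta'^2\le2\mcB$. Now
\[
\EE\norm{f-w}_N^2\le\EE\int\frac{v^2}{w^2}(f'-w)^2\le2\EE\beta'^2+2\norm{v-v^2/w}^2\le4\mcB+2\mcV.\qedhere
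\]
\end{proof}

\section{Risk Theorem}
\label{sec:risk_proof}
\subsection{Overview Of The Proof}
Lemma \ref{lem:comparison} bounds $u-f$ in terms of the errors of $f$ and $u$ at the sample points, which were controlled in Section \ref{sec:basic}. The bound contains the smaller of the two errors as a factor, so it can be used in both directions. It gives the upper bound at once, and it reduces the lower bound to showing that $\mcV+\mcR'\le C\mcR$.

For this we use that $u+aAu$ is the positive measure $\sum_j\alpha_j\delta_{x_j}$. If the risk were small, the mass that this measure gives to a smooth bump would be nearly deterministic. By \eqref{eq:sandwich}, however, that mass can be compared with a sum of independent variables, whose fluctuations are bounded below. Lemma \ref{lem:local} makes this precise, and integrating over the position of the bump produces $\mcV$.

\subsection{Full Proof Details}
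\begin{lem}
\label{lem:comparison}
$\EE\norm{u-f}_a^2\le2\mcV+2\,\EE\big[\norm{f-w}_N\min(\norm{f-w}_N,\norm{u-w}_N)\big]$.
\end{lem}
\begin{proof}
Let $\Lambda(\phi)=P_N(\phi/w)-\inner{v}{\phi}$. Splitting into variance and squared mean, and using \eqref{eq:w},
\[
\EE\norm{\Lambda}_*^2\le\frac{k_0}NP(w^{-2})+\norm{v^2/w-v}^2\le2\mcV .
\]
Put $D=u-f$, $s=u/w$ and $y=f/w$. Since $u\in\mcK$, \eqref{eq:EL} and \eqref{eq:VI} give
\[
\norm{D}_a^2\le P_N(D/u)-\inner{v}{D}=\Lambda(D)+P_N\big[(1-y/s)(1-s)\big].
\]
At a sample point $s>0$ and $y\ge0$. The bracket is positive only if $s$ lies between $y$ and $1$, and then both $|1-y/s|$ and $|1-s|$ are at most $|1-y|$. So the bracket is at most $|1-y|\min(|1-y|,|1-s|)$. We conclude by Cauchy--Schwarz and $2\Lambda(D)\le\norm{\Lambda}_*^2+\norm{D}_a^2$.
\end{proof}

Let $h=a^{1/(2m)}$. The substitution $g\mapsto h^{d/2}g(h\,\cdot)$, $x_j\mapsto x_j/h$ replaces $a$ by $1$ and preserves $\mcR,\mcR',\mcB,\mcV$. \emph{In the next two lemmas we therefore take $a=1$}, so that $\eps^2=\kappa/N$ and $\norm{u}_\infty^2\le\kappa$.

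Fix a ball $U$ centred at $0$ with $\lambda(U)\le1$ and $\theta:=(\kappa\lambda(U))^{1/2}\le10^{-4}$. Fix $\psi\in C_c^\infty(U)$ with $0\le\psi\le1$ and $\psi(0)=1$. These choices depend only on $m,d$. For $y\in\RR^d$ let $U_y=U+y$ and $\psi_y=\psi(\cdot-y)$, and define
\[
Z_y=\inner{u}{\psi_y+A\psi_y}=\sum_j\alpha_j\psi_y(x_j),\qquad z_y=\inner{v}{\psi_y+A\psi_y},
\]
where the second expression for $Z_y$ comes from \eqref{eq:EL}. Young's convolution inequality gives
\begin{equation}
\label{eq:young}
\int Z_y^2\,dy\le C,\qquad \int(Z_y-z_y)^2dy\le C\norm{u-v}^2,\qquad Z_y\le C\norm{u}_\infty .
\end{equation}

\begin{lem}
\label{lem:local}
Fix $y$ with $P(U_y)\le1/2$. Put $\bar w=v+\eps$ and
\[
\sigma_y^2=\frac1N\int\psi_y^2\frac{v^2}{\bar w^2},\qquad r_y^2=\EE(Z_y-z_y)^2+\EE\int_{U_y}(u^{(1)}-v)^2 .
\]
Then $\sigma_y\le Cr_y$.
\end{lem}
\begin{proof}
We drop the subscript $y$ from $\sigma,r,Z,z$. Since $N\sigma^2\le\lambda(U)\le1$, the claim holds if $\sqrt N r>\theta$. So assume that $\sqrt Nr\le\theta$ and $\sigma>0$. Let $S=P_N(\psi_y/\bar w)$ and $T=S-\EE S$.

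\emph{Step 1: $\EE T_+^2\ge\sigma^2/216$.} By Cauchy--Schwarz, $(\EE S)^2\le P(U_y)N\sigma^2$, so $\sigma^2/2\le\EE T^2\le\sigma^2$. The summands of $S$ are non-negative, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Chernoff's method therefore gives $\PP(T\le-t)\le e^{-t^2/(2\sigma^2)}$, as in \cite{maurer2003}, and hence $\EE T_-^4\le8\sigma^4$. Let $s=(\EE T_+^2)^{1/2}\le\sigma$. Since $\EE T_-=\EE T_+\le s$, H\"older's inequality gives $\EE T_-^2\le s^{2/3}(8\sigma^4)^{1/3}$. Thus $\sigma^2/2\le s^2+2s^{2/3}\sigma^{4/3}\le3s^{2/3}\sigma^{4/3}$, as required.

\emph{Step 2: $z-\EE S\le12\theta\sigma+2r$.} Let $\Omega$ be the event that $e_j\le v_j/2$ for all $j$ with $x_j\in U_y$. By the union bound and the independence of $u^{(j)}$ and $x_j$,
\[
\PP(\Omega^c)\le N\,\EE\int_{U_y}v^2\,\ind_{\{|u^{(1)}-v|>v/2\}}\le4Nr^2\le4\theta^2\le\tfrac12 .
\]
On $\Omega$, for $x_j\in U_y$, \eqref{eq:sandwich} gives $u_j\ge v_j/2$ and $1/u_j-1/\bar w_j\le2(e_j+\eps)/(v_j\bar w_j)$. Hence
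\[
\EE\ind_\Omega(Z-S)\le2\,\EE\int\psi_y\frac v{\bar w}\big(|u^{(1)}-v|+\eps\big)\le2\sqrt N\sigma\big(r+\eps\lambda(U)^{1/2}\big)\le4\theta\sigma .
\]
Also $\EE\ind_\Omega T=-\EE\ind_{\Omega^c}T\le2\theta\sigma$ and $\EE\ind_\Omega(z-Z)\le r$. The sum of these three bounds is $\PP(\Omega)(z-\EE S)\le6\theta\sigma+r$.

\emph{Step 3.} By \eqref{eq:sandwich}, we always have $1/u_j\ge1/(\bar w_j+e_j)\ge1/\bar w_j-e_j/\bar w_j^2$. Therefore
\begin{equation}
\label{eq:T}
T\le(Z-z)+(z-\EE S)+Y,\qquad Y=\frac1N\sum_j\psi_y(x_j)\frac{e_j}{\bar w_j^2}.
\end{equation}
Let $T'$ be $T$ without its first centred summand. Then $T_+\le|T'|+1/(N\eps)$, $\EE T'^2\le\sigma^2$, and $(T',u^{(1)})$ is independent of $x_1$. By symmetry, and integrating over $x_1$ first,
\[
\EE(YT_+)\le\EE\Big[\Big(|T'|+\frac1{N\eps}\Big)\int\psi_y\frac{v^2}{\bar w^2}|u^{(1)}-v|\Big]\le\Big(\sigma+\frac1{N\eps}\Big)\sqrt N\sigma r\le(1+\kappa^{-1/2})\sigma r .
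\]
Multiply \eqref{eq:T} by $T_+$ and take expectations. With Steps 1 and 2 this gives
\[
\sigma^2/216\le12\theta\sigma^2+(4+\kappa^{-1/2})\sigma r .
\]
Since $12\theta<1/432$, the lemma follows.
\end{proof}

\begin{lem}
\label{lem:variance}
$\mcV+\mcR'\le C\mcR$.
\end{lem}
\begin{proof}
The terms of $Z_y$ are non-negative, so $\norm{\psi}^2\sum_j\alpha_j^2\le\int Z_y^2dy\le C$. By symmetry $\EE\alpha_1^2\le C/N$, and Lemma \ref{lem:loo} gives
\begin{equation}
\label{eq:Rprime}
\mcR'\le2\mcR+C/N .
\end{equation}
It therefore suffices to prove that $\mcV+1/N\le C\mcR$. This is automatic whenever we can show that $\mcR\ge c$.

If $P(U_y)>1/2$ for some $y$, then $\int_{U_y}u^2\le\theta^2$ implies $\norm{u-v}\ge2^{-1/2}-\theta$, and we are done. Otherwise Lemma \ref{lem:local} applies for all $y$. Since $\bar w\le2w$, we have $\int\sigma_y^2dy\ge\norm{\psi}^2\mcV/(4\kappa)$. By \eqref{eq:young}, $\int r_y^2dy\le C\mcR+\mcR'$. Together with \eqref{eq:Rprime}, this shows that
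\[
\mcV\le C_1(\mcR+1/N).
\]
If $N\mcV\ge2C_1$, it follows that $\mcV\le2C_1\mcR$ and $1/N\le\mcR$, and we are done again.

Suppose finally that $N\mcV<2C_1$. Let $\ell=\norm{u-v}$ and $M=\norm{u}_\infty$. We have $0<|u|_m^2=1-\norm{u}^2\le2\ell$. The bound following \eqref{eq:k0}, used with the parameter $1/\ell$ in place of $a$, gives $M^2\le3\kappa\ell^\gamma$. On the other hand, $1/N=\alpha_1u_1\le Z_{x_1}M\le CM^2$ by \eqref{eq:young}. Hence
\[
\norm{\min(v,M)}^2\le\max(1,M^2/\eps^2)\,\mcV\le CM^2N\mcV\le C\ell^\gamma .
\]
Since $(v-M)_+\le|v-u|$, we obtain $1=\norm{v}\le\ell+C\ell^{\gamma/2}$. Thus $\ell\ge c$ for every sample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:comparison} and \ref{lem:obstacle}(c) give $\EE\norm{u-f}_a^2\le8\mcB+6\mcV$. Hence $\mcR\le2\mcB+2\EE\norm{u-f}^2\le18\mcB+12\mcV$.

For the lower bound, take the other term of the minimum in Lemma \ref{lem:comparison}. By Cauchy--Schwarz and Lemmas \ref{lem:loo} and \ref{lem:obstacle}(c),
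\[
\mcB\le2\mcR+2\EE\norm{u-f}^2\le2\mcR+4\mcV+4\sqrt{(4\mcB+2\mcV)(2\mcR'+2\mcV)} .
\]
Lemma \ref{lem:variance}, which holds for all $a$ by scaling, turns this into $\mcB\le C\mcR+C\sqrt{\mcB\mcR}$. So $\mcB\le C\mcR$, and the same lemma gives $\mcV\le C\mcR$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Lemma \ref{lem:obstacle}(a) gives $c_v\min(a,1)\le\beta\le1$. If $v\in H^{2m}$, part (b) with $g=v$ gives $\beta\le a\norm{Av}$. The first two claims follow from Theorem \ref{thm:main}. Next, $\mcV\ge\min(\eps^2,1)\int\min(v^2,1)$, so that
\begin{equation}
\label{eq:universal_lower}
\mcR\ge c_v'\big(\min(a,1)^2+\min(\eps^2,1)\big).
\end{equation}
The minimum of the right side over $a$ has order $N^{-2/(2+\gamma)}=N^{-4m/(4m+d)}$. If $\lambda(B)=\infty$, then $\mcV/\eps^2\to\infty$ as $\eps\to0$. A risk of order $N^{-2/(2+\gamma)}$ along a subsequence would then force $a=O(N^{-1/(2+\gamma)})$ and $\eps^2=o(N^{-2/(2+\gamma)})$, which are incompatible.
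\end{proof}

\section{The Bias Depends on the Sample, Proof Of Proposition \ref{prop:example}}
\label{sec:example_proof}
Here $v''''=c_1(\delta_{-1}+\delta_1)+q_0$, where $c_1>0$ and $q_0$ is bounded with compact support. Let $r_-=1+\min_jx_j$, $r_+=1-\max_jx_j$, $r=\max(r_-,r_+)$ and $s=\min(r,h)$. We claim that
\begin{equation}
\label{eq:beta_example}
\beta\asymp h^4+h^{5/2}s .
\end{equation}
Fix $\chi\in C_c^\infty(-3,3)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]$. The functions $\chi_\pm(x)=\chi((x\mp1)/h)$ have disjoint supports.

For the lower bound, assume by symmetry that $r=r_-$. The function $\phi(x)=h^{-1}(x+1-s)\chi_-(x)$ belongs to $\mcK$, and $\norm{\phi+a\phi''''}\le Ch^{1/2}$. By \eqref{eq:VI},
\[
Ch^{1/2}\beta\ge\inner{f-v}{\phi+a\phi''''}\ge-a\inner{v}{\phi''''}\ge c_1h^3s-Ch^5 .
\]
Together with $\beta\ge ch^4$, from Lemma \ref{lem:obstacle}(a), this proves the lower bound.

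For the upper bound we apply Lemma \ref{lem:obstacle}(b). Note that $|v^{(i)}(x)|\le Ch^{3-i}$ when $0<1-|x|\le3h$ and $0\le i\le5$. If $r>h$, the function $g=(1-\chi_--\chi_+)v$ is smooth and non-negative, and $\norm{g-v}+a\norm{g''''}\le Ch^{7/2}$. If $r\le h$, take
\[
g=(1-\chi_--\chi_+)v+\chi_-\,v(\cdot-r_-)+\chi_+\,v(\cdot+r_+).
\]
Then $g\ge0$ and $\norm{g-v}\le Crh^{5/2}$. The singular part of $g''''$ consists of atoms of mass $c_1$ at the two extreme sample points, where $g$ vanishes. The regular part has bounded support. It is $O(1+rh^{-2})$ where $2h\le1-|x|\le3h$, and $O(1)$ elsewhere. Its $L_2$ norm, multiplied by $a$, is thus at most $C(h^4+rh^{5/2})$. This proves \eqref{eq:beta_example}.

Since $P([-1,-1+t])\asymp t^7$ for $0<t\le2$, we have $\PP(r>t)\le2e^{-cNt^7}$ and $\PP(r>cN^{-1/7})\ge1/2$. Thus $\EE s^2\asymp\min(N^{-2/7},h^2)$. Also $\mcV\asymp\min(1,(Nh)^{-1})$, and Theorem \ref{thm:main} gives the stated order of $\mcR$. For $h>1/4$ the risk is bounded below, by \eqref{eq:universal_lower}. Balancing $h^5N^{-2/7}$ with $(Nh)^{-1}$ shows that the infimum has order $N^{-37/42}$, attained at $h\asymp N^{-5/42}$.

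If $\mcR\asymp b(a)+\mcV$ held, letting $N\to\infty$ would give $b(h^4)\asymp h^8$. Then $h\asymp N^{-1/9}$ would yield a risk of order $N^{-8/9}=o(N^{-37/42})$, a contradiction. \qed

\section{Consistency Theorem}
\label{sec:consistency_proof}
We use the following consequence of Bousquet's inequality \cite{bousquet2002bennett}. Let $\Xi=\sup_g(P_N-P)g$ over a countable class with $|g-Pg|\le b$ and $Pg^2\le1$. Then
\begin{equation}
\label{eq:bousquet}
\PP\Big(\Xi>2\EE\Xi+\sqrt{2t/N}+4bt/(3N)\Big)\le e^{-t}\qquad\text{for all }t>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Clearly (ii) implies (i). Since $\norm{u-v}\le2$, (i) implies $\mcR\to0$, and then \eqref{eq:universal_lower} gives (iii). It remains to prove the uniform statement.

Fix $\tau>0$ and a non-negative $g\in C_c^\infty$. Let $\tilde w=\max(v,\tau)$ and
\[
\Xi_N=\sup\{(P_N-P)(\phi/\tilde w):\norm{\phi}_{a_N}\le1\}.
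\]
By separability the supremum may be taken over a countable set. With $k_0=\kappa a_N^{-\gamma}=o(N)$, we have $\EE\Xi_N^2\le k_0/(N\tau^2)\to0$. Also $P(\phi^2/\tilde w^2)\le1$. Apply \eqref{eq:bousquet} with $b=2\sqrt{k_0}/\tau$ and $t=2\log N$. The Borel--Cantelli lemma gives $\Xi_N\to0$ almost surely.

For $a\in[a_N,a_N']$ we have $\norm{u}_{a_N}\le1$. By the arithmetic--geometric mean inequality and \eqref{eq:EL},
\[
2P_N\sqrt{g/\tilde w}\le P_N(g/u)+P_N(u/\tilde w)\le\norm{g}_{a_N'}+\inner{u}{v}+\norm{v^2/\tilde w-v}+\Xi_N .
\]
By the strong law of large numbers, almost surely
\[
\liminf_N\inf_{a\in[a_N,a_N']}\inner{u}{v}\ge2\int v^2\sqrt{g/\tilde w}-\norm{g}-\norm{v^2/\tilde w-v}.
\]
Let $\tau\to0$ and then $g\to v$ in $L_2$, along sequences. The right side tends first to $2\int v^{3/2}g^{1/2}-\norm{g}$, and then to $1$. Since $\norm{u-v}^2\le2-2\inner{u}{v}$, the proof is complete.
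\end{proof}

\section{Exact Asymptotics}
\label{sec:exact_proof}
\subsection{Overview Of The Proof}
Expanding $1/u$ around $1/v$ in \eqref{eq:EL} suggests that $(2+aA)(u-v)\approx(P_N-P)/v-aAv$. Accordingly, let $G=\frac12k_0^{a/2}$, that is, the function with Fourier transform $(2+a|2\pi z|^{2m})^{-1}$, and define
\[
\zeta(x)=(P_N-P)\big(G(x-\cdot)/w\big).
\]
We show that $u$ is close to $v+\zeta$ in case (i), and to $v+\zeta-\frac a2Av$ in case (ii). These functions may be negative at some sample points. We therefore lift them by a small correction before applying convexity.

\subsection{Full Proof Details}
Assume the hypotheses of Theorem \ref{thm:exact}. Set $\rho=a^2+\eps^2$ and $h=a^{1/(2m)}$. Then $M_N\asymp\rho$, $N\eps^2h^d=\kappa$ and $1/N=o(\eps^2)$. In this subsection $k_0$ always denotes the number in \eqref{eq:k0}. From the Fourier transform of $G$ and \eqref{eq:k0},
\begin{equation}
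\label{eq:G}
\norm{G}_\infty\le k_0,\qquad \norm{G}^2=C_*a^{-\gamma}\le k_0,\qquad \inner{\zeta}{\phi}_a+\inner{\zeta}{\phi}=(P_N-P)(\phi/w).
\end{equation}
For fixed $x$, $\zeta(x)$ is a sum of independent centred terms, each bounded by $2\eps$, with total variance at most $\eps^2$. Bernstein's inequality, applied after removing the $j$th term, gives
\begin{equation}
\label{eq:moments}
\EE\big(|\zeta_j|^p\mid x_j\big)\le C\eps^p\qquad(1\le p\le12).
\end{equation}
Let $\Gamma=\eps^4\int v^2/w^4$. The function $\eps^2v^2/w^4$ is at most $\ind_B$ and tends to zero pointwise. Hence
\begin{equation}
\label{eq:Gamma}
\max\big(\norm{v-v^2/w}^2,\ \EE\norm{w-v}_N^2\big)\le\int_{\{v<\eps\}}v^2\le\Gamma=o(\eps^2).
\end{equation}
By Lemma \ref{lem:obstacle}, $\beta^2\le a|v|_m^2=o(\eps^2)$ in case (i), and $\beta\le a\norm{Av}$ in case (ii). Also $\mcV\le\lambda(B)\eps^2$. Theorem \ref{thm:main} and Lemmas \ref{lem:loo} and \ref{lem:variance} now give
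\begin{equation}
\label{eq:apriori}
\EE\norm{u-w}_N^2=O(\rho).
\end{equation}

Fix $\tau>0$. In case (i) put $\varphi=0$. In case (ii), $Av=0$ almost everywhere off the open set $B$, because the gradient of a Sobolev function vanishes almost everywhere on its zero set. We can therefore choose $\varphi\in C_c^\infty(B)$ with $\norm{Av-\varphi}\le\tau$. Put
\[
\eta=\zeta-a\varphi/2 .
\]
For large $N$ we have $|a\varphi/2|\le v/4$ everywhere, and $\varphi=0$ on $\{v<\eps\}$. The $O$ and $o$ terms below may depend on $v$ and $\varphi$.

\begin{lem}
\label{lem:linear}
The functional $F(\phi)=\inner{v+\eta}{\phi}_a-P_N(\phi/w-\eta\phi/w^2)$ satisfies $\EE\norm{F}_*^2\le\tau^2a^2+o(\rho)$.
\end{lem}
\begin{proof}
By \eqref{eq:G}, $F=F_1+F_2+F_3$, where
\begin{gather*}
F_1(\phi)=\inner{v-v^2/w}{\phi}+a[v,\phi]-a\inner{\varphi}{\phi}-\tfrac{a^2}2\inner{A\varphi}{\phi},\\
F_2(\phi)=-\int(1-v^2/w^2)\,\eta\phi,\qquad F_3(\phi)=(P_N-P)(\eta\phi/w^2).
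\end{gather*}
In case (i), $a|[v,\phi]|\le\sqrt a\,|v|_m\norm{\phi}_a$ and $a=o(\rho)$. In case (ii), $[v,\phi]=\inner{Av}{\phi}$. With \eqref{eq:Gamma}, both cases give $\norm{F_1}_*\le\tau a+o(\sqrt\rho)$.

Next, $G^2/\norm{G}^2$ is a fixed probability density dilated to scale $h\to0$. Its convolution with $\ind_B$ tends to $\ind_B$ in $L_1$. Hence
\[
\EE\norm{F_2}_*^2\le\EE\int_{\{v<\eps\}}\zeta^2\le\frac1N\int_{\{v<\eps\}}G^2*\ind_B\le\eps^2\big(\lambda(\{0<v<\eps\})+o(1)\big)=o(\rho).
\]

The part of $F_3$ that involves $\varphi$ has expected squared norm at most $a^2\eps^2\int_B\varphi^2/v^2=o(\rho)$. The part that involves $\zeta$ is represented in $(H^m,\inner{\cdot}{\cdot}_a)$ by $N^{-2}\sum_{i,j}\bar H(x_i,x_j)$, where $\bar H$ is obtained by centring in each variable the kernel
\[
H(x,y)=\frac{G(x-y)}{w^2(x)w(y)}\,k^a_x .
\]
Off-diagonal terms with different unordered index pairs are orthogonal, and the diagonal terms are i.i.d. The expected squared norm is therefore at most a constant multiple of
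\[
N^{-2}\EE\norm{H(x_1,x_2)}_a^2+N^{-3}\EE\norm{H(x_1,x_1)}_a^2+N^{-2}\norm{\EE H(x_1,x_1)}_a^2 .
\]
By \eqref{eq:G} and the inequality $\norm{\int q(x)k^a_x\,dx}_a\le\norm{q}$, these three terms are bounded by $\eps^4\int v^2/w^4$, $\eps^6\int v^2/w^6$ and $\eps^4\int v^4/w^6$ respectively. Each is at most $\Gamma=o(\rho)$.
\end{proof}

\begin{lem}
\label{lem:lift}
For large $N$ there is a random $b\in H^m$ such that $v+\eta+b\ge w/2$ at all sample points and $\EE\norm{b}_a^2+\EE\norm{b}_N^2\le C\Gamma$.
\end{lem}
\begin{proof}
Let $t_j=(w_j/2-v_j-\eta_j)_+$. If $v_j\ge\eps$, then $t_j\le(|\zeta_j|-w_j/4)_+\le16|\zeta_j|^3/w_j^2$. Otherwise $w_j=\eps$ and $t_j\le\eps+|\zeta_j|$. In both cases \eqref{eq:moments} gives $\EE(t_j^4\mid x_j)^{1/2}\le C\eps^6/w_j^4$, so
\begin{equation}
\label{eq:t}
h^d\sum_j\EE\big[\EE(t_j^4\mid x_j)^{1/2}\big]\le CN\eps^2h^d\,\Gamma\le C\Gamma .
\end{equation}
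Partition $\RR^d$ into a grid of cubes $Q$ of side $h$. Let $\chi_Q$ be translated dilates of one function in $C_c^\infty$, with $0\le\chi_Q\le1$ and $\chi_Q=1$ on $Q$. Define $b=\sum_Q(\max_{x_j\in Q}t_j)\chi_Q$, summing over the occupied cubes. Then $b_j\ge t_j$. The supports have bounded overlap and $a=h^{2m}$, so
\[
\norm{b}_a^2\le Ch^d\sum_jt_j^2,\qquad \norm{b}_N^2\le C\sum_jt_j^2L_j,\qquad L_j=P_N\big(w^{-2}\ind_{\{|\cdot-x_j|\le Ch\}}\big).
\]
Each summand of $L_j$ lies between $0$ and $1/(N\eps^2)=h^d/\kappa$. Given $x_j$, the summands with $i\neq j$ are independent and have total mean at most $Ch^d$. Hence $\EE(L_j^2\mid x_j)\le Ch^{2d}$. The conditional Cauchy--Schwarz inequality and \eqref{eq:t} finish the proof.
\end{proof}

\begin{lem}
\label{lem:expansion}
$\EE\norm{u-v-\zeta}^2=o(\rho)$ in case (i), and $\EE\norm{u-v-\zeta+\frac a2Av}^2=o(\rho)$ in case (ii).
\end{lem}
\begin{proof}
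Let $g=v+\eta+b$, $D=u-g$ and $p=w-v-b$, so that $w-g=p-\eta$. Both $u$ and $g$ are positive at the sample points, so $D/u\le D/g$ there. By \eqref{eq:EL},
\[
\norm{D}_a^2\le P_N(D/g)-\inner{g}{D}_a=P_N(Dq/w^2)-F(D)-\inner{b}{D}_a,
\]
where, at the sample points, $q=w^2/g-w+\eta=p+(w-g)^2/g$. Consequently
\begin{equation}
\label{eq:D}
\norm{D}_a^2\le2\norm{D}_N\norm{q}_N+(\norm{F}_*+\norm{b}_a)^2 .
\end{equation}
Where $g\ge w/2$, we have $(w-g)^2/g\le\min(|w-g|,2(w-g)^2/w)$. Treating the cases $|\eta|\le|p|$ and $|\eta|>|p|$ separately gives $|q|\le3|p|+8\eta^2/w$.

By \eqref{eq:Gamma} and Lemma \ref{lem:lift}, $\EE\norm{p}_N^2\le C\Gamma$. By \eqref{eq:moments}, $\EE\norm{\eta}_N^2=O(\rho)$ and $\EE P_N(\eta^4/w^4)=O(\Gamma+a^4)$. Thus $\EE\norm{q}_N^2=o(\rho)$. Since $D=(u-w)+p-\eta$, \eqref{eq:apriori} gives $\EE\norm{D}_N^2=O(\rho)$. Now \eqref{eq:D} and Lemmas \ref{lem:linear} and \ref{lem:lift} yield $\EE\norm{D}_a^2\le\tau^2a^2+o(\rho)$.

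The function in the statement equals $D+b$ in case (i), and $D+b+\frac a2(Av-\varphi)$ in case (ii). It does not depend on $\tau$, which was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\zeta=N^{-1}\sum_jY_j$, with $Y_j=G(\cdot-x_j)/w_j-G*(v^2/w)$. The $Y_j$ are i.i.d.\ and centred. They satisfy $\EE\norm{Y_1}^2\le k_0\lambda(B)$, and $\EE\inner{Y_1}{\phi}^2\le\norm{G*\phi}^2\le\norm{\phi}^2$ for all $\phi\in L_2$. Hence
\[
\EE\Big(N^{-2}\sum_{i\ne j}\inner{Y_i}{Y_j}\Big)^2\le2N^{-2}\EE\inner{Y_1}{Y_2}^2\le2\lambda(B)\eps^2/N=o(\eps^4).
\]
As for the diagonal terms, removing the centring changes $(N^{-2}\sum_j\norm{Y_j}^2)^{1/2}$ by at most $N^{-1/2}=o(\eps)$. The uncentred sum equals $N^{-1}\norm{G}^2P_N(w^{-2})$. By the law of large numbers, $P_N(v^{-2})\to\lambda(B)$ in mean, and $P(v^{-2}-w^{-2})\to0$ by dominated convergence. We conclude that
\[
\EE\Big|\norm{\zeta}^2-\frac{C_*\lambda(B)}{Na^\gamma}\Big|=o(\eps^2).
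\]
In case (ii), the cross term satisfies $a\,\EE|\inner{\zeta}{Av}|\le a\norm{Av}N^{-1/2}=o(\rho)$. Lemma \ref{lem:expansion} and Cauchy--Schwarz now give $\EE\big|\norm{u-v}^2-M_N\big|=o(M_N)$ in both cases.

For the last assertion, $a_*$ minimises the expression $M_N$ of case (ii), with the stated minimal value, and it satisfies the hypotheses on $a$. In particular $\inf_a\mcR\to0$. By \eqref{eq:universal_lower}, any sequence $a_N$ with $\mcR(v,N,a_N)\le(1+1/N)\inf_a\mcR$ also satisfies these hypotheses. Its risk is therefore asymptotic to $M_N(a_N)\ge M_N(a_*)$.
\end{proof}

\end{document}
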